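# Sharp Information Bounds for Tempered Experimental Design under Additive Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Inside-Out SMC² learns experimental designs by maximizing an exponentially tempered reward, which is tied to the expected information gain (EIG) by Jensen's inequality. We determine how far that inequality can be improved for the constant-noise reward under additive Gaussian noise. Let $\eta\in(0,1)$ be the tempering parameter and $\alpha=1-\eta$. If the designs are open-loop and the parameter-dependent part of the drift does not involve the state, we find the optimal bound at every information rate. The normalized objective is then at least $2\sqrt\alpha/(1+\sqrt\alpha)$ times the EIG, and this constant is sharp. For open-loop linear systems with unknown coefficients, the best dimension-free constant lies between $1/\lceil1/\alpha\rceil$ and $\alpha$, so it equals $\alpha$ when $1/\alpha$ is an integer. For adaptive policies it is zero. Finally, for $K$ equally likely parameter values and $T$ experiments in dimension $d$, the worst-case EIG lost by optimizing the tempered objective is $\operatorname{erf}(\eta\sqrt{Td}/2)\log K+o(1)$ as $T\to\infty$, uniformly in $\eta$, with $K$ and $d$ fixed.

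## 1. Introduction

Bayesian experimental design ranks experiments by their expected information gain, the mutual information between the unknown parameter and the data (Lindley, 1956). In a dynamical system this quantity is rarely tractable, so design policies are trained on surrogates. A useful surrogate should give informative policies a high score.

Iqbal et al. (2024a) proposed a surrogate suited to particle methods. They write the EIG as an expected sum of rewards and maximize an exponential moment of that sum, with a tempering parameter $\eta$. For additive constant noise, their Algorithm 3 uses the negative log predictive density as the reward. Jensen's inequality bounds this objective from below in terms of the EIG. They leave the choice of $\eta$ open.

Part of that objective is earned by the noise alone. Once it is subtracted, Jensen's bound loses about $\eta/4$ nats per noisy coordinate per time step. For their double-link experiment ($\eta=1/4$, 50 steps, two noisy coordinates), the loss is 7.5 nats against a reported EIG of 11.5. This could be a weakness of the proof or of the objective.

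In this work, we show that the answer depends on feedback. Write $\mathcal I$ for the EIG, $\mathcal J_\eta$ for the objective normalized to vanish on uninformative experiments, and $\alpha=1-\eta$. Table 1 gives the largest $c$ such that $\mathcal J_\eta\ge c\,\mathcal I$ for all horizons, dimensions and priors, under additive Gaussian noise.

| Class (Section 2) | Best constant | At $\eta=1/2$ |
|---|---|---|
| Feedback-free, open-loop designs | $2\sqrt\alpha/(1+\sqrt\alpha)$ | $0.828\ldots$ |
| Linear dynamics, open-loop designs | between $1/\lceil1/\alpha\rceil$ and $\alpha$ | $1/2$ |
| Adaptive designs | $0$ | $0$ |

*Table 1. The fraction of the EIG that the tempered objective is guaranteed to register.*

The first row follows from a sharp inequality between the Rényi and Shannon entropies of a Gaussian convolution, for which capacity-achieving codes are extremal. We also determine the cost of optimizing $\mathcal J_\eta$. For a uniform prior on a fixed finite set and a fixed dimension, the worst-case regret over nonlinear systems vanishes as $T\to\infty$ if and only if $\eta\sqrt T\to0$.

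## 2. Problem Statement

We consider a prior $p(\theta)$, a fixed initial state $x_0$, and outcomes

$$x_t=m_t(x_{0:t-1},\xi_{0:t-1},\theta)+w_t,\qquad t=1,\dots,T, \tag{1}$$

where the $w_t\sim\mathcal N(0,I_d)$ are independent. A known nonsingular noise covariance can be whitened. Since the drift may depend on the history, (1) also covers noise-free state coordinates whose updates do not involve $\theta$.

Designs are drawn from a policy $\pi(\xi_t\mid z_{0:t})$, where $z_{0:t}=(x_{0:t},\xi_{0:t-1})$. We write $z=z_{0:T}$, $n=Td$, and $\gamma_k$ for the standard normal density on $\mathbb R^k$. Define

$$\ell_\theta(z)=\prod_{t=1}^T\gamma_d(x_t-m_t),\qquad \ell(z)=\mathbb E_{p(\theta)}[\ell_\theta(z)].$$

These are the conditional and marginal densities of $z$ with respect to $\lambda_\pi(\mathrm dz)=\prod_t\pi(\mathrm d\xi_{t-1}\mid z_{0:t-1})\,\mathrm dx_t$. With $P$ the joint law of $(\theta,z)$, the EIG is

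$$\mathcal I(\pi)=\mathbb E_P[-\log\ell(z)]-\tfrac n2\log(2\pi e).$$

The constant-noise rewards $\beta_t=-\log p(x_t\mid z_{0:t-1},\xi_{t-1})$ sum to $-\log\ell(z)$. The normalizing constant targeted by Inside-Out SMC² is therefore

$$Z(\pi)=\mathbb E_P\Big[\exp\Big\{\eta\sum_t\beta_t\Big\}\Big]=\int\ell^{1-\eta}\,\mathrm d\lambda_\pi .$$

It is infinite for $\eta\ge1$, because $\ell\le1$ and $\lambda_\pi$ has infinite mass. From now on $0<\eta<1$ and $\alpha=1-\eta$.

If the drift does not depend on $\theta$, then $Z$ equals $Z_0=(2\pi)^{n\eta/2}\alpha^{-n/2}$. We study

$$\mathcal J_\eta(\pi)=\frac1\eta\log\frac{Z(\pi)}{Z_0},$$

which has the same maximizers as $Z$. In this normalization, the Jensen bound of Iqbal et al. (2024a) reads

$$\mathcal J_\eta\ge\mathcal I-n\delta_\eta,\qquad \delta_\eta=\frac1{2\eta}\log\frac1\alpha-\frac12=\frac\eta4+O(\eta^2). \tag{2}$$

A policy is *open-loop* if its designs, possibly random, are independent of $\theta$ and of the noise. We single out two classes of problems, both with open-loop policies and arbitrary priors.

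- A problem is *feedback-free* if $m_t=k_t(x_{0:t-1},\xi_{0:t-1})+b_t(\xi_{0:t-1},\theta)$. This includes every nonlinear regression model with static designs and additive Gaussian noise.
- A problem is *linear* if $m_t$ is affine in $x_{0:t-1}$, with coefficients that depend arbitrarily on $(\xi_{0:t-1},\theta)$. This includes $x_t=A_\theta x_{t-1}+B_\theta\xi_{t-1}+w_t$.

## 3. Tempering as Noise Inflation

Let $Q$ be the law of $(\theta,z)$ when the noise covariance in (1) is raised to $I_d/\alpha$, with the same prior, drift and policy. Let $\tilde\ell_\theta$ and $\tilde{\mathcal I}$ be the likelihood and EIG of this *inflated system*.

**Proposition 1.** *For every model (1) and every policy,*

$$\mathcal J_\eta=\frac1\eta\log\int\Big(\mathbb E_{p(\theta)}\big[\tilde\ell_\theta^{1/\alpha}\big]\Big)^\alpha\mathrm d\lambda_\pi\ \ge\ \tilde{\mathcal I}\ \ge\ 0 .$$

Appendix A contains the short proof. The middle expression is Sibson's information of order $1/\alpha$ in the inflated system. Tempering thus scores a policy optimistically, but on a noisier system than the real one. With feedback, the extra noise also changes which states are visited and which experiments are performed.

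## 4. Sharp Information Bounds

### 4.1. Feedback-Free Problems

For $\tau,v\ge0$, define

$$g(\tau,v)=\log(1+\tau e^{-v})-\alpha\tau e^{-v}-\frac{\alpha\tau^2}2,\qquad \psi_\eta(v)=v-\delta_\eta+\frac1\eta\max_{\tau\ge0}g(\tau,v),$$

and set $\psi_\eta(\infty)=\infty$. The maximum is attained at the positive root of $\tau^2+2\tau\cosh v=\eta/\alpha$, so $\psi_\eta$ is explicit.

**Theorem 2 (Optimal bound without feedback).** *Every feedback-free problem satisfies*

$$\mathcal J_\eta\ \ge\ n\,\psi_\eta(\mathcal I/n)\ \ge\ c_\eta\,\mathcal I,\qquad c_\eta=\frac{2\sqrt\alpha}{1+\sqrt\alpha}. \tag{3}$$

*For every $d\ge1$ and $v>0$, there are feedback-free problems with $T\to\infty$, $\mathcal I/n\to v$ and $\mathcal J_\eta/n\to\psi_\eta(v)$. The constant $c_\eta$ cannot be increased.*

We prove this in Appendix B. Since $\max_\tau g>0$, the first bound strictly improves (2) at every finite rate.

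The theorem can be stated without reference to design. Let $Y=B+W$, where $W$ is standard normal in $\mathbb R^n$ and $B$ is any independent random vector. Write $\mathbb H$ for Shannon entropy and $\mathbb H_\alpha$ for Rényi entropy of order $\alpha\in(0,1)$. Then

$$\mathbb H_\alpha[Y]-\mathbb H_\alpha[W]\ \ge\ \frac{2\sqrt\alpha}{1+\sqrt\alpha}\,\big(\mathbb H[Y]-\mathbb H[W]\big),$$

with the best constant valid in all dimensions.

### 4.2. Linear Dynamics

An unknown transition matrix lets the noise interact with the parameter. A dimension-free bound survives, with a strictly smaller constant.

**Theorem 3 (Linear problems).** *Every linear problem satisfies*

$$\mathcal J_\eta\ge\frac{\mathcal I}{\lceil1/\alpha\rceil}.$$

*For every $\varepsilon>0$, there is a time-invariant linear system with deterministic inputs, of sufficiently large dimension and horizon, such that $0<\mathcal I<\infty$ and $\mathcal J_\eta\le(\alpha+\varepsilon)\mathcal I$.*

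The proof, in Appendix C, needs no stability assumption. The two constants coincide at $\eta=1/2,2/3,3/4,\dots$, and otherwise differ by a factor of less than two.

### 4.3. Adaptive Policies

For adaptive policies, (2) is essentially optimal, even in the simplest conjugate model.

**Proposition 4 (Jensen's bound is attained).** *Let $x_t=\xi_{t-1}\theta+w_t$, with $d=1$, real designs, $\theta\sim\mathcal N(0,1)$ and $T\ge2$. For every $I_0>0$, there is an adaptive policy with $\mathcal I=I_0$ and*

$$\mathcal J_\eta\le\frac1\eta\log\Big(1+e^{\eta(I_0-(T-1)\delta_\eta)}\Big).$$

The proof is in Appendix D. The right-hand side exceeds the universal lower bound $\max\{I_0-T\delta_\eta,0\}$ by at most $\delta_\eta+\eta^{-1}\log2$. For fixed $\eta$, a policy can gain $T\delta_\eta/2$ nats while its objective is exponentially small in $T$.

### 4.4. Regret of the Tempered Optimum

We now ask how much information is lost by preferring policies with a larger objective. Let $\theta$ be uniform on $K\ge2$ points. Define $\mathcal R(\eta,T,d,K)$ as the supremum of $\mathcal I(\pi)-\mathcal I(\pi')$ over all models (1) and all pairs of policies with $\mathcal J_\eta(\pi')\ge\mathcal J_\eta(\pi)$. With $M_n$ the median of the $\chi^2_n$ distribution, put

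$$r_n(\eta)=2\Pr(\chi_n^2\le M_n/\alpha)-1 .$$

**Theorem 5 (Worst-case regret).** *There is a function $\varepsilon_K(\eta)$, independent of $T$ and $d$ and tending to zero as $\eta\to0$, such that for $T\ge2$,*

$$r_{n-d}(\eta)\log K\ \le\ \mathcal R\ \le\ r_n(\eta)\log K+4\varepsilon_K(\eta). \tag{4}$$

*The lower bound holds even if $\pi'$ must maximize $\mathcal J_\eta$ over all policies. For fixed $K$ and $d$,*

$$\lim_{T\to\infty}\ \sup_{0<\eta<1}\ \bigg|\frac{\mathcal R}{\log K}-\operatorname{erf}\Big(\frac{\eta\sqrt{Td}}2\Big)\bigg|=0. \tag{5}$$

*In feedback-free problems, with both policies open-loop, the regret is at most $(1-c_\eta)\log K+\varepsilon_K(\eta)$ at every horizon.*

We prove this in Appendix E. For any fixed $\eta$ and a long horizon, there is thus a system in which every tempered optimum learns almost nothing, while another policy identifies $\theta$ with high probability.

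## 5. Related Work

The objective and the bound (2) are due to Iqbal et al. (2024a). The recursive filter of Iqbal et al. (2024b) targets the same objective, so our results apply to it as well. Abdulsamad et al. (2026) derive Sibson's information of order below one as a robust design criterion. The objective studied here has order above one and is evaluated on a different system.

Proposition 1 is a rewriting of the formula of Sibson (1969), and we claim no novelty for it. Milanian et al. (2026) study Sibson's information for Gaussian channels and its relation to Rényi entropy. Mutual information in these channels is concave in the signal-to-noise ratio (Guo et al., 2005). With Proposition 1, this gives $\mathcal J_\eta\ge\alpha\mathcal I$ without feedback. That bound and (2) are the strongest we know how to obtain from earlier results. Theorem 2 replaces both by the optimal curve, and raises the constant from order $\alpha$ to order $\sqrt\alpha$ as $\alpha\to0$. The concavity result does not cover the parameter-dependent covariances of Theorem 3.

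Melbourne and Roberto (2021) and De Philippis and Shenfeld (2024) derive entropy comparisons from contractive transport maps. Their majorization results give $\mathcal J_\eta\ge0$ in the feedback-free case.

Our proof of (3) uses the triangular map of Knothe (1957), in the manner of the transport proofs of Cordero-Erausquin (2002) and Rioul (2018). Its derivative bound is a one-dimensional case of the contraction theorem of Caffarelli (2000). Perturbing a coupling and controlling the result by semi-log-convexity is an idea used by Eldan and Lee (2018). The sharpness proof uses a power-sum device familiar from Gallager (1965), and the upper bound in (4) is a Neyman–Pearson argument.

## 6. Extremal Systems

We describe here the four constructions that limit the bounds. The appendices contain the calculations.

### 6.1. Gaussian Channel Codes

For Theorem 2, let $\theta=(\theta_1,\dots,\theta_T)\in\mathbb R^{Td}$ be uniform on a codebook, and let $x_t=\theta_t+w_t$. Every sequence of codes that approaches capacity from below, with vanishing error probability and a power constraint on each codeword, is extremal. The same sequence works for all $\eta$.

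### 6.2. A Particle in a Moving Trap

For Theorem 3, take $d$ independent random walks started at zero. One of them, with index $\theta$ uniform on $\{1,\dots,d\}$, is dragged by a trap moving at speed $b$:

$$x_t=x_{t-1}+e_\theta\,(\xi_{t-1}-\alpha x_{t-1,\theta})+w_t,\qquad \xi_{t-1}=b\,(1+\alpha(t-1)). \tag{6}$$

Here $e_\theta$ is a coordinate vector. Inflated noise makes the free walks better decoys. The trap suppresses the favorable fluctuations that optimism would otherwise reward.

### 6.3. A Policy That Monitors the Noise

For Proposition 4, the policy applies zero designs for $T-1$ steps. For a constant $C>0$, it then plays

$$\xi_{T-1}=\sqrt{e^{2G}-1},\qquad G=\Big(C-\tfrac12\sum_{t=1}^{T-1}x_t^2\Big)_+ . \tag{7}$$

The last experiment is informative only if the observed noise was not too large.

### 6.4. An Energy-Gated Sensor

For Theorem 5, let $\theta\in\{1,\dots,K\}$ and let the designs lie in $\{0,1\}$. Set $m_t=0$ for $t<T$, and write $E=\sum_{t=1}^{T-1}|x_t|^2$. For $a,\Delta>0$, set

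$$m_T=\begin{cases}\Delta\theta e_1&\text{if }(\xi_0=0,\ E\le a)\text{ or }(\xi_0=1,\ E>a),\\ 0&\text{otherwise.}\end{cases} \tag{8}$$

The first design commits to a low-energy or a high-energy sensor. We place $a$ so that the real system favors the former and the inflated system the latter.

## 7. Discussion and Limitations

We have shown that the horizon-dependent loss in Jensen's bound can be replaced by a constant factor for feedback-free and linear open-loop problems, and that it is unavoidable for adaptive policies. In the setting of Theorem 5, a vanishing worst-case regret requires $\eta=o(T^{-1/2})$. These are properties of the exact objective, so additional particles do not change them.

*Scope.* We treat Gaussian noise and the constant-noise reward without design penalties. The general reward of Iqbal et al. (2024a) has the same mean up to a constant, but it defines a different tempered objective that our results do not cover. Our examples are worst cases and do not show that the policies learned in their experiments are poor.

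*The linear constant.* When $1/\alpha$ is not an integer, we have not determined the best constant for linear problems. In particular, we do not know whether it tends to one as $\eta\to0$.

## References

Abdulsamad, H., Iqbal, S., Naesseth, C. A., Matsubara, T., and Corenflos, A. Maximin robust Bayesian experimental design. arXiv:2603.14094, 2026.

Caffarelli, L. A. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

Cordero-Erausquin, D. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 161, 2002.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

De Philippis, G. and Shenfeld, Y. Optimal transport maps, majorization, and log-subharmonic measures. arXiv:2411.12109, 2024.

Eldan, R. and Lee, J. R. Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.*, 167, 2018.

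Gallager, R. G. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 11, 1965.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

Iqbal, S., Corenflos, A., Särkkä, S., and Abdulsamad, H. Nesting particle filters for experimental design in dynamical systems. *ICML*, 2024a.

Iqbal, S., Abdulsamad, H., Pérez-Vieites, S., Särkkä, S., and Corenflos, A. Recursive nested filtering for efficient amortized Bayesian experimental design. arXiv:2409.05354, 2024b.

Knothe, H. Contributions to the theory of convex bodies. *Michigan Math. J.*, 4, 1957.

Lindley, D. V. On a measure of the information provided by an experiment. *Ann. Math. Statist.*, 27, 1956.

Melbourne, J. and Roberto, C. Transport-majorization to analytic and geometric inequalities. arXiv:2110.03641, 2021.

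Milanian, M., Dytso, A., and Cardone, M. α-mutual information for the Gaussian noise channel. arXiv:2604.10922, 2026.

Rioul, O. Rényi entropy power inequalities via normal transport and rotation. arXiv:1807.02622, 2018.

Sibson, R. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 14, 1969.

## A. Proof of Proposition 1

The function $\gamma_d^\alpha$ is proportional to the density of $\mathcal N(0,I_d/\alpha)$, so $\tilde\ell_\theta=\ell_\theta^\alpha/Z_0$. Substituting this into $Z/Z_0$ gives the identity.

Let $\tilde\ell=\mathbb E_{p(\theta)}[\tilde\ell_\theta]$ and $\iota=\log(\tilde\ell_\theta/\tilde\ell)$. Since $1/\alpha-1=\eta/\alpha$, two applications of Jensen's inequality give

$$e^{\eta\mathcal J_\eta}=\mathbb E_Q\Big[\big(\mathbb E_Q[e^{\eta\iota/\alpha}\mid z]\big)^\alpha\Big]\ge\mathbb E_Q\big[e^{\eta\,\mathbb E_Q[\iota\mid z]}\big]\ge e^{\eta\tilde{\mathcal I}}.\qquad\square$$

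## B. Proof of Theorem 2

### B.1. Properties of the Curve

Write $u=e^{-v}$ and $\tau_0=\alpha^{-1/2}-1$. The function $g$ is strictly concave in $\tau$. Its maximizer $\tau(v)>0$ solves

$$\alpha(1+\tau u)(1+\tau/u)=1. \tag{9}$$

Since $(1+\tau u)(1+\tau/u)\ge(1+\tau)^2$, we have $\tau(v)\le\tau_0=\tau(0)$. For $0\le\tau\le\tau_0$ and $v\ge0$,

$$\partial_v^2g=\tau u\big[(1+\tau u)^{-2}-\alpha\big]\ge0. \tag{10}$$

Thus $\psi_\eta$ is convex, being a maximum of convex functions.

Direct substitution gives $g(\tau_0,0)=\eta\delta_\eta$ and $\partial_vg(\tau_0,0)=-(1-\sqrt\alpha)^2$. The root $\tau(v)$ is smooth and $\partial_\tau g$ vanishes there, so

$$\psi_\eta(0)=0,\qquad\psi_\eta'(0)=1-\frac{(1-\sqrt\alpha)^2}{1-\alpha}=c_\eta .$$

Hence $\psi_\eta$ is increasing, $\psi_\eta(v)\ge c_\eta v$, and $\psi_\eta(v)/v\to c_\eta$ as $v\to0$.

### B.2. The Lower Bound

*Reductions.* For random open-loop designs, both $\mathcal I$ and $e^{\eta\mathcal J_\eta}$ are averages over the design sequence. By concavity of the logarithm and convexity of $\psi_\eta$, it suffices to treat fixed designs.

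The substitution $y_t=x_t-k_t$ is a volume-preserving bijection. It gives $Y=B+W$, where $B=(b_t)_{t\le T}$ and $W$ is independent standard normal noise. If $p$ is the density of $Y$, then

$$Z=\int p^\alpha,\qquad \mathcal I=\mathbb H[p]-\mathbb H[\gamma_n],\qquad\log Z_0=\eta\,\mathbb H[\gamma_n]+n\eta\delta_\eta . \tag{11}$$

We may also assume $|B|\le R$. Indeed, let $p_R$ and $\mathcal I_R$ correspond to $B$ conditioned on this event. Then $p\ge\Pr(|B|\le R)\,p_R$, and $\liminf_{R\to\infty}\mathcal I_R\ge\mathcal I$ by lower semicontinuity of relative entropy. The bound therefore passes to the limit.

*A triangular map.* Let $F_j$ and $p_j$ be the conditional distribution function and density of $Y_j$ given $Y_{1:j-1}$. With $\Phi$ the standard normal distribution function, define

$$S_j(y)=\Phi^{-1}\big(F_j(y_j\mid y_{1:j-1})\big),\qquad u_j=\partial_jS_j=\frac{p_j}{\gamma_1(S_j)}>0.$$

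The map $S$ is smooth and triangular, and $S(Y)$ is standard normal.

Let $\nu$ be the law of $B_j$ given $Y_{1:j-1}$, so that $F_j=\int\Phi(y_j-b)\,\nu(\mathrm db)$. The function $U=\gamma_1\circ\Phi^{-1}$ is concave, since $U'=-\Phi^{-1}$. Hence

$$\gamma_1(S_j)=U(F_j)\ge\int\gamma_1(y_j-b)\,\nu(\mathrm db)=p_j,$$

and $u_j\le1$. Put $V_j=-\log u_j(Y)\ge0$. Taking logarithms and expectations in $p=\gamma_n(S)\prod_ju_j$ gives

$$\sum_{j=1}^n\mathbb E[V_j]=\mathcal I. \tag{12}$$

Integration by parts in $y_j$ gives

$$\mathbb E[S_j(Y)\,\partial_j\log p(Y)]=-\mathbb E[u_j(Y)]. \tag{13}$$

The boundary terms vanish because $S_j$ is 1-Lipschitz in $y_j$ and $p$ has Gaussian tails. The integrals converge absolutely because $S_j(Y)$ is normal and $|\nabla\log p(y)|\le|y|+R$.

*Perturbation.* Fix $\tau\in[0,\tau_0]$. The map $y\mapsto y+\tau S(y)$ is injective, with Jacobian determinant $\prod_j(1+\tau u_j)$. Therefore

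$$Z\ge\int p\big(y+\tau S(y)\big)^\alpha\prod_j\big(1+\tau u_j(y)\big)\,\mathrm dy .$$

The function $\log p(y)+|y|^2/2$ is the logarithm of a Laplace transform, so it is convex. This gives

$$\log p(y+\tau S)\ge\log p(y)+\tau S\cdot\nabla\log p(y)-\tfrac12\tau^2|S|^2 .$$

Write the last integral as an expectation under $p$ and apply Jensen's inequality. Using (13) and $\mathbb E|S(Y)|^2=n$, we obtain

$$\log Z\ge\eta\,\mathbb H[p]+\sum_j\mathbb E\Big[\log(1+\tau u_j)-\alpha\tau u_j-\frac{\alpha\tau^2}2\Big]=\eta\,\mathbb H[p]+\sum_j\mathbb E[g(\tau,V_j)].$$

By (10) and (12), the final sum is at least $n\,g(\tau,\mathcal I/n)$. Taking $\tau=\tau(\mathcal I/n)$ and using (11) proves (3).

### B.3. Sharpness

Fix $v>0$, and let $u=e^{-v}$ and $s=e^{2v}-1$. The Gaussian channel coding theorem (Cover and Thomas, 2006, Theorem 9.1.1) states that every rate below $\frac12\log(1+s)=v$ is achievable with vanishing error probability by codewords of squared norm at most $ns$.

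We can therefore choose codebooks $\mu_1,\dots,\mu_K\in\mathbb R^n$ with $|\mu_k|^2\le ns$, $K\le e^{nv}$, $n^{-1}\log K\to v$, and vanishing error probability. Under the uniform prior, Fano's inequality gives $\mathcal I/n\to v$. We show that each of these codebooks has $\mathcal J_\eta\le n\psi_\eta(v)$.

Put $\tau=\tau(v)$, $\rho=1+\tau u$, $a=\alpha\rho$ and $r=\alpha(1-1/\rho)$. By (9), $\alpha<a<1$ and $1-a=a\tau/u$. Consequently

$$\frac ra=\frac{\rho-1}{\rho^2},\qquad\frac{1-a}r=\rho^2e^{2v}.$$

Let $F(y)=\sum_k\exp\{-|y-\mu_k|^2/(2\rho)\}$. Since $\rho\ge1$, we have $\sum_ke^{-|y-\mu_k|^2/2}\le F(y)^\rho$. Hölder's inequality then gives

$$Z\le(2\pi)^{-n\alpha/2}K^{-\alpha}\Big(\int F(y)\,e^{r|y|^2/(2a)}\mathrm dy\Big)^a\Big(\int e^{-r|y|^2/(2(1-a))}\mathrm dy\Big)^{1-a}.$$

The second integral equals $(2\pi\rho^2e^{2v})^{n/2}$. For the first, complete the square:

$$-\frac{|y-\mu|^2}{2\rho}+\frac{(\rho-1)|y|^2}{2\rho^2}=-\frac{|y-\rho\mu|^2}{2\rho^2}+\frac{(\rho-1)|\mu|^2}{2\rho}.$$

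The first integral is thus at most $K(2\pi\rho^2)^{n/2}e^{ns(\rho-1)/(2\rho)}$. Since $K^{a-\alpha}\le e^{nv(a-\alpha)}$,

$$\frac1n\log Z\le\frac\eta2\log(2\pi)+\eta v+\log\rho+\frac{\alpha\tau}2\Big(\frac1u-u\Big).$$

Equation (9) says that $\eta=\alpha(\tau u+\tau/u+\tau^2)$. The last two terms therefore sum to $\eta/2+g(\tau,v)$, and (11) yields $\mathcal J_\eta\le n\psi_\eta(v)$.

Together with (3), this gives $\mathcal J_\eta/n\to\psi_\eta(v)$. Letting $v\to0$ shows that $c_\eta$ is optimal. $\square$

## C. Proof of Theorem 3

### C.1. The Lower Bound

Condition on the design sequence. Solving the affine recursion gives $x_{1:T}=\mu_\theta+L_\theta w$, with $w$ standard normal. In the inflated system, the trajectory is $\mu_\theta+\alpha^{-1/2}L_\theta w$.

Let $k=\lceil1/\alpha\rceil\ge2$. On the hyperplane $\sum_{j=1}^ka_j=1$, the sum $\sum_ja_j^2$ takes every value in $[1/k,\infty)$. Choose a point where it equals $\alpha$.

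Let $\tilde x^1,\dots,\tilde x^k$ be inflated trajectories that are independent given $\theta$. Given $\theta$, the combination $\sum_ja_j\tilde x^j$ is Gaussian with mean $\mu_\theta$ and covariance $L_\theta L_\theta^\top$. It thus has the law of a trajectory of the original system. Data processing and conditional independence give

$$\mathcal I\le I(\theta;\tilde x^1,\dots,\tilde x^k)\le k\,\tilde{\mathcal I}.$$

Average over the designs and apply Proposition 1.

### C.2. The Example

In (6), let $y^j\in\mathbb R^T$ be the increments of coordinate $j$. Passing to increments preserves volume. Given $\theta$, the $y^j$ are independent, and they are standard normal for $j\ne\theta$.

The tracking error $h_t=x_{t,\theta}-bt$ satisfies $h_0=0$ and $h_t=\eta h_{t-1}+w_{t,\theta}$. Hence $y^\theta\sim\mathcal N(b\mathbf1,\Sigma)$, where $\Sigma$ is the nonsingular covariance of $(h_t-h_{t-1})_{t\le T}$. It depends only on $T$ and $\eta$.

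We need two bounds on $\Sigma$. The first is

$$\mathbf1^\top\Sigma\mathbf1=\operatorname{Var}(h_T)\le\frac1{1-\eta^2}.$$

For the second, write

$$w_{t,\theta}=\tfrac{1+\eta}2(h_t-h_{t-1})+\tfrac\alpha2(h_t+h_{t-1}).$$

When we square and sum over $t$, the cross terms telescope to a nonnegative multiple of $h_T^2$. Thus $\sum_t(h_t-h_{t-1})^2\le4(1+\eta)^{-2}\sum_tw_{t,\theta}^2$, and so $\|\Sigma\|\le4(1+\eta)^{-2}$.

It follows that $I-\eta\Sigma\succeq\alpha^2(1+\eta)^{-2}I$. Using $(I-\eta\Sigma)^{-1}=I+\eta\Sigma(I-\eta\Sigma)^{-1}$, we obtain

$$\mathbf1^\top(I-\eta\Sigma)^{-1}\mathbf1\le T+\frac{\eta(1+\eta)^2}{\alpha^2}\,\mathbf1^\top\Sigma\mathbf1\le T+\frac2{\alpha^3}. \tag{14}$$

Let $f$ be the ratio of the $\mathcal N(b\mathbf1,\Sigma)$ density to $\gamma_T$. The marginal density of all increments is $\gamma_n(y)\,d^{-1}\sum_jf(y^j)$. By concavity of $t\mapsto t^\alpha$,

$$e^{\eta\mathcal J_\eta}=\mathbb E_{\mathcal N(0,I_n/\alpha)}\Big[\Big(\frac1d\sum_jf(y^j)\Big)^\alpha\Big]\le\big(\mathbb E_{\mathcal N(0,I_T/\alpha)}[f]\big)^\alpha .$$

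The last expectation is a Gaussian integral, equal to

$$\alpha^{T/2}\,\mathbb E_{\mathcal N(b\mathbf1,\Sigma)}\big[e^{\eta|y|^2/2}\big]=\frac{\alpha^{T/2}}{\sqrt{\det(I-\eta\Sigma)}}\exp\Big\{\frac{\eta b^2}2\mathbf1^\top(I-\eta\Sigma)^{-1}\mathbf1\Big\}.$$

By (14), there is a finite $C_{T,\eta}$, independent of $b$ and $d$, such that

$$\mathcal J_\eta\le\frac{\alpha b^2}2\Big(T+\frac2{\alpha^3}\Big)+C_{T,\eta}. \tag{15}$$

Under $P$, each $f(y^j)$ with $j\ne\theta$ has mean one given $(\theta,y^\theta)$. The conditional Jensen inequality therefore gives

$$\mathcal I=\mathbb E_P\log\frac{f(y^\theta)}{d^{-1}\sum_jf(y^j)}\ge\mathbb E_P\log\frac{f(y^\theta)}{1+f(y^\theta)/d}.$$

The last integrand is bounded in absolute value by $|\log f(y^\theta)|+\log2$, which is integrable and has a law independent of $d$. As $d\to\infty$, the right-hand side tends to

$$\mathrm{KL}\big(\mathcal N(b\mathbf1,\Sigma)\,\|\,\mathcal N(0,I)\big)\ge b^2T/2 .$$

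Divide (15) by this bound, and let $d$, then $b$, then $T$ tend to infinity. The resulting upper bound on $\mathcal J_\eta/\mathcal I$ tends to $\alpha$. Each system has $\mathcal I\le\log d<\infty$. $\square$

## D. Proof of Proposition 4

Use the policy (7), and write $E=\sum_{t=1}^{T-1}x_t^2$. The first $T-1$ outcomes are independent of $\theta$. Given these outcomes, $x_T\sim\mathcal N(0,e^{2G})$, and the last experiment has EIG $G$.

Hence $\mathcal I=\mathbb E_P[(C-E/2)_+]$. This increases continuously from $0$ to $\infty$ with $C$, so we can choose $C$ with $\mathcal I=I_0$. Dropping the positive part shows that $C\le I_0+(T-1)/2$.

The integral of the $\alpha$-th power of the $\mathcal N(0,e^{2G})$ density is $e^{\eta G}\int\gamma_1^\alpha$. Under $Q$, the first $T-1$ outcomes are independent $\mathcal N(0,1/\alpha)$ variables. Therefore

$$e^{\eta\mathcal J_\eta}=\mathbb E_Q[e^{\eta G}]\le1+e^{\eta C}\,\mathbb E_Q[e^{-\eta E/2}]=1+e^{\eta C}\alpha^{(T-1)/2}\le1+e^{\eta(I_0-(T-1)\delta_\eta)}.\qquad\square$$

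## E. Proof of Theorem 5

*The objective as an expectation.* For a probability vector $\nu$ on $K$ points, let $\tilde\nu$ be the probability vector proportional to $\nu^\alpha$, and let $\mathbb H_\alpha[\nu]=\eta^{-1}\log\sum_k\nu_k^\alpha$. Define

$$\varepsilon_K(\eta)=\frac{\eta(\log K)^2}8+\max_\nu\max\big\{|\mathbb H_\alpha[\nu]-\mathbb H[\nu]|,\ |\mathbb H_\alpha[\nu]-\mathbb H[\tilde\nu]|\big\}.$$

As $\alpha\uparrow1$, $\mathbb H_\alpha$ decreases to $\mathbb H$, uniformly on the simplex by Dini's theorem. Also, $\mathbb H[\tilde\nu]$ is jointly continuous in $\alpha\in[1/2,1]$ and $\nu$. Hence $\varepsilon_K(\eta)\to0$.

Let $\nu_z$ be the posterior in the original system. The posterior in the inflated system is then $\tilde\nu_z$. Put

$$G(z)=\log K-\mathbb H[\nu_z],\qquad D(z)=\log K-\mathbb H_\alpha[\nu_z].$$

Both lie in $[0,\log K]$, and $\mathcal I=\mathbb E_P[G]$.

From $\ell_\theta=K\nu_z(\theta)\,\ell$ we get $\ell^\alpha/Z_0=\tilde\ell\,e^{\eta D}$, so $e^{\eta\mathcal J_\eta}=\mathbb E_Q[e^{\eta D}]$. Jensen's inequality and Hoeffding's lemma give $0\le\mathcal J_\eta-\mathbb E_Q[D]\le\eta(\log K)^2/8$. Consequently

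$$|\mathcal J_\eta-\mathbb E_Q[G]|\le\varepsilon_K,\qquad|\mathcal J_\eta-\tilde{\mathcal I}|\le\varepsilon_K. \tag{16}$$

*Upper bound.* The noise $w\in\mathbb R^n$ is a function of $(\theta,z)$. For every policy,

$$\Lambda=\frac{\mathrm dQ}{\mathrm dP}=\alpha^{n/2}e^{\eta|w|^2/2},$$

and $w$ is standard normal under $P$. Let $A=\{|w|^2\le M_n/\alpha\}$, so that $Q(A)=1/2$. Choose $\kappa>0$ with $A=\{\kappa\Lambda\le1\}$. Then $\kappa Q(A)\le P(A)$, so $\kappa\le2$. Moreover,

$$\mathbb E_P|1-\kappa\Lambda|=P(A)-P(A^c)-\kappa\big(Q(A)-Q(A^c)\big)=r_n(\eta).$$

Let $P,Q$ correspond to $\pi$, and $P',Q'$ to $\pi'$. Then

$$\mathcal I(\pi)-\mathcal I(\pi')=\mathbb E_P[(1-\kappa\Lambda)G]+\mathbb E_{P'}[(\kappa\Lambda-1)G]+\kappa\big(\mathbb E_Q[G]-\mathbb E_{Q'}[G]\big).$$

Since $0\le G\le\log K$ and $\Lambda$ has the same law under $P$ and $P'$, the first two terms sum to at most $r_n(\eta)\log K$. If $\mathcal J_\eta(\pi')\ge\mathcal J_\eta(\pi)$, then (16) bounds the third term by $4\varepsilon_K$.

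*Lower bound.* Use (8) with $M_{n-d}<a<M_{n-d}/\alpha$. Let $I_\Delta$ and $J_\Delta$ be the EIG and the objective of the single observation $\Delta\theta e_1+w$. Then $J_\Delta>0$ by Proposition 1, and $I_\Delta\to\log K$ as $\Delta\to\infty$.

A policy that chooses $\xi_0=1$ with probability $q$ has

$$e^{\eta\mathcal J_\eta}=1+(e^{\eta J_\Delta}-1)\big[(1-q)\,Q(E\le a)+q\,Q(E>a)\big].$$

Since $Q(E\le a)<1/2$, every maximizer has $q=1$ and EIG $P(E>a)\,I_\Delta$. The choice $q=0$ has EIG $P(E\le a)\,I_\Delta$. As $\Delta\to\infty$ and $a\uparrow M_{n-d}/\alpha$, the difference tends to $r_{n-d}(\eta)\log K$. This proves (4).

*The limit.* By passing to subsequences, it suffices to treat sequences with $T\to\infty$ and $\eta\sqrt n\to y\in[0,\infty]$. The central limit theorem gives $M_n=n+o(\sqrt n)$, so

$$\frac{M_n/\alpha-n}{\sqrt{2n}}\to\frac y{\sqrt2}.$$

The same holds with $n-d$ in place of $n$. Thus $r_n$ and $r_{n-d}$ both tend to $2\Phi(y/\sqrt2)-1=\operatorname{erf}(y/2)$.

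If $y<\infty$, then $\eta\to0$ and both sides of (4) have the required limit. If $y=\infty$, combine the lower bound in (4) with $\mathcal R\le\log K$. This proves (5).

*Feedback-free problems.* In the coordinates of Appendix B.2, inflation adds independent noise to $Y$, so $\tilde{\mathcal I}\le\mathcal I$. By (16) and Theorem 2,

$$\mathcal I(\pi')\ge\tilde{\mathcal I}(\pi')\ge\mathcal J_\eta(\pi')-\varepsilon_K\ge\mathcal J_\eta(\pi)-\varepsilon_K\ge c_\eta\,\mathcal I(\pi)-\varepsilon_K .$$

The last claim follows from $\mathcal I(\pi)\le\log K$. $\square$
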